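# A Short Proof of the Regret Bound for Active Search on Graphs Using Sigma-Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Active search on a graph collects rewards from nodes that may each be queried once. Ma, Huang and Schneider (2015) bounded the regret of two search algorithms based on Σ-optimality, using Gaussian process confidence intervals. We derive their bound from the Cauchy–Schwarz inequality and the concavity of the logarithm. The proof needs no concentration inequality and no property of the posterior. It gives a smaller bound, which holds with certainty and for every strategy that does not repeat a node. The original guarantee therefore does not distinguish good search strategies from bad ones.

The printed theorem needs two exponents corrected, and one constant when the regularization parameter exceeds one. We prove the corrected statement and show that none of the three corrections can be omitted.

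## 1 INTRODUCTION

A user looking for relevant items in a large collection can usually inspect only a few of them. Active search (Garnett et al., 2012) chooses these items one at a time, using the feedback received so far. When the items form a graph, neighboring nodes are expected to have similar rewards. A strategy is judged by its regret against the best set of nodes of the same size.

The main theorem of Ma et al. (2015, Theorem 2) bounds this regret for two algorithms, GP-SOPT.TT and GP-SOPT.TOPK. Its proof follows the upper confidence bound (UCB) approach to bandits. A martingale argument controls the error of the posterior mean, the selection rule converts this error into a regret bound for each round, and the posterior variances are summed.

We show that all three steps can be dropped. The theorem assumes that the rewards have bounded norm with respect to a regularized graph Laplacian. This assumption alone confines the total reward of any $T$ distinct nodes to an interval shorter than the claimed regret bound. Both the algorithm's reward and the optimal reward lie in that interval.

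Section 2 reviews earlier proofs and Section 3 fixes the notation. Section 4 gives the argument, which is completed in Appendix A, and Section 5 discusses its scope. Appendix B justifies the corrections to the printed statement.

## 2 RELATED WORK

Srinivas et al. (2012) bounded the regret of GP-UCB in terms of information gain. Their confidence theorem for functions of bounded norm is proved by an induction that uses Freedman's martingale inequality. Vanchinathan et al. (2013, 2015) adapted the analysis to GP-SELECT, which samples without replacement. Ma et al. (2015) combined these results with two lemmas on the entries of inverse Laplacians, and with the effective dimension of Valko et al. (2014).

Abbasi-Yadkori et al. (2011) obtained confidence sets from a self-normalized martingale inequality. Chowdhury and Gopalan (2017) and Whitehouse et al. (2023) gave versions for kernels. Substituting such an inequality into the argument of Ma et al. is the simplest earlier route to their theorem that we know. It shortens the first of the three steps above, but still needs a mixture supermartingale, a maximal inequality and the other two steps.

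The inequalities we use are standard. Our concavity step is the one that Srinivas et al. (2012, Lemma 5.4) apply to each posterior variance. We apply it to the largest eigenvalue of a block of the prior covariance. Nika et al. (2025) also use the largest eigenvalue of a covariance block to bound information gain from below, within a UCB analysis. Our contribution is the observation, which we have not seen elsewhere, that these elementary inequalities give the whole theorem of Ma et al.

## 3 PROBLEM SETUP

Consider a graph on a set $V$ of $N$ nodes, with symmetric nonnegative adjacency matrix $\mathbf A$ and Laplacian $\mathcal L=\operatorname{diag}(\mathbf A\mathbf 1)-\mathbf A$. The unknown rewards form a vector $\mathbf f\in\mathbb R^V$. A query at $v_t$ returns $f(v_t)+\epsilon_t$, where $\epsilon_t$ is noise.

A search strategy queries **distinct** nodes $v_1,v_2,\dots$, so the horizon satisfies $1\le T\le N$. Let $S_T=\{v_1,\dots,v_T\}$, and let $S_T^*$ consist of $T$ nodes with the largest rewards. Writing $\mathbf 1_S$ for the indicator vector of $S$, the cumulative regret is

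$$R_T=\mathbf f^\top\mathbf 1_{S_T^*}-\mathbf f^\top\mathbf 1_{S_T}.\tag{1}$$

### 3.1 GAUSSIAN RANDOM FIELD PRIOR

For a regularization parameter $\omega_0>0$, put $\widetilde{\mathcal L}_0=\mathcal L+\omega_0\mathbf I$ and $\mathbf C_0=\widetilde{\mathcal L}_0^{-1}$. Since $\mathbf x^\top\mathcal L\mathbf x=\frac12\sum_{i,j}A_{ij}(x_i-x_j)^2\ge0$, we have

$$\widetilde{\mathcal L}_0\succeq\omega_0\mathbf I,\qquad \mathbf 0\prec\mathbf C_0\preceq\omega_0^{-1}\mathbf I.\tag{2}$$

This is the only property of the graph that we use. We write $\mathbf C_{SS}$ for the principal submatrix of $\mathbf C_0$ indexed by $S$.

### 3.2 POSTERIOR INFERENCE AND SELECTION

The algorithms of Ma et al. use the prior $\mathcal N(\mathbf 0,\mathbf C_0)$ and the noise model $\mathcal N(0,\sigma_n^2)$, with $\sigma_n>0$. Let $\mu_t$, $C_t$ and $\sigma_t$ be the posterior mean, covariance and standard deviation after $t$ queries. The next query is

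$$v_{t+1}\in\arg\max_{v\in V\setminus S_t}\ \mu_t(v)+\alpha_{t+1}s_t(v).\tag{3}$$

The exploration term $s_t(v)$ depends on a parameter $k\ge1$ and on the numbers $C_t(v,v')/\sigma_t(v)$ for $v'\in V$. GP-SOPT.TT takes their sum, capped at $k\sigma_t(v)$. GP-SOPT.TOPK takes the sum of the $k$ largest. We need only the fact that (3) never repeats a node.

## 4 METHOD

We bound the two terms of (1) separately. The same estimate holds for every set of $T$ nodes, so it does not matter that $S_T$ is random and chosen adaptively.

### 4.1 DISCUSSIONS

The total reward of a query sequence is the inner product of $\mathbf f$ with the vector that counts the queries at each node. A bandit algorithm may pull one arm $T$ times, and the count vector then has Euclidean length $T$. In active search the count vector is an indicator, and its length is $\sqrt T$. This supplies the factor $\sqrt T$ in the regret bound. It remains to compare the largest eigenvalue of $\mathbf C_{SS}$ with the information gain.

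### 4.2 REGRET ANALYSIS

The maximum information gain and the effective dimension are

$$\gamma_T=\max_{S\subseteq V,\ |S|=T}\tfrac12\log\det\bigl(\mathbf I+\sigma_n^{-2}\mathbf C_{SS}\bigr),$$

$$d_T^*=\max\Bigl\{i:\ (i-1)\lambda_i\le\frac{\sigma_n^{-2}T}{\log(1+\sigma_n^{-2}T/\omega_0)}\Bigr\},$$

where $\lambda_1\le\dots\le\lambda_N$ are the eigenvalues of $\widetilde{\mathcal L}_0$. In particular $d_T^*\ge1$. Set

$$c=\frac{8/\omega_0}{\log(1+\sigma_n^{-2}/\omega_0)}.$$

**Lemma 1.** *Let $\sqrt{\mathbf f^\top\widetilde{\mathcal L}_0\mathbf f}\le B$. Then every set $S$ of $T$ nodes satisfies*

$$|\mathbf f^\top\mathbf 1_S|\le\tfrac12B\sqrt{cT\gamma_T}.$$

*Proof.* Let $\lambda$ be the largest eigenvalue of $\mathbf C_{SS}$. By Cauchy–Schwarz,

$$(\mathbf f^\top\mathbf 1_S)^2\le(\mathbf f^\top\widetilde{\mathcal L}_0\mathbf f)(\mathbf 1_S^\top\mathbf C_0\mathbf 1_S)\le B^2T\lambda.$$

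By (2), $0<\omega_0\lambda\le1$. Hence

$$\omega_0\lambda\,\log(1+\sigma_n^{-2}/\omega_0)\le\log(1+\sigma_n^{-2}\lambda)\le\log\det(\mathbf I+\sigma_n^{-2}\mathbf C_{SS})\le2\gamma_T.$$

The first inequality is concavity, in the form $\theta\log(1+x)\le\log(1+\theta x)$ for $\theta\in[0,1]$ and $x\geq0$. The second holds because the other eigenvalues of $\mathbf C_{SS}$ are positive. Thus $\lambda\le c\gamma_T/4$, as required. □

The next theorem contains Theorem 2 of Ma et al. as the inequalities (5) and (6).

**Theorem 2.** *Let $\sqrt{\mathbf f^\top\widetilde{\mathcal L}_0\mathbf f}\le B$. Every sequence of distinct nodes satisfies, for all $T$,*

$$R_T\le B\sqrt{cT\gamma_T}\qquad\text{and}\qquad R_T\le B\sqrt{2T/\omega_0}.\tag{4}$$

*In particular, let $\delta\in(0,1)$ and run GP-SOPT.TT or GP-SOPT.TOPK with $\alpha_t=\sqrt{2B^2+300\gamma_t\log^3(t/\delta)}$. For every realization of the noise, and hence with probability at least $1-\delta$,*

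$$R_T\le k\sqrt{cT\alpha_T^2\gamma_T}\quad\text{for all }T,\tag{5}$$

*and*

$$R_T=O\Bigl(k\sqrt T\bigl(B\sqrt{d_T^*}+d_T^*\bigr)\Bigr).\tag{6}$$

*The implied constant in (6) can be taken to be $\sqrt{2/\omega_0}$, with no hidden logarithms.*

The theorem follows by applying Lemma 1 to $S_T^*$ and $S_T$, and using Cauchy–Schwarz once more. Appendix A writes this out. Ma et al. also assume that the noise is bounded and has conditional mean zero, which we do not need.

The printed theorem differs from (5) in three places.

**(a)** It has $2B$ in place of $2B^2$ in $\alpha_t$. The confidence bound used in its proof (Theorem 5 of that paper) has $2B^2$.

**(b)** It has $\alpha_T$ in place of $\alpha_T^2$ under the square root. Squaring the per-round bound in its proof (Lemma 6 of that paper) gives $\alpha_T^2$.

**(c)** It has $c_1=(8/\omega_0)/\log(1+\sigma_n^{-2})$ in place of $c$. If $\omega_0\le1$, then $c\le c_1$, so (5) also holds with the printed constant. This covers the value $\omega_0=0.01$ used in all of that paper's experiments.

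Appendix B shows that the statement is false if any one of these three expressions is left as printed.

## 5 CONCLUSION AND DISCUSSIONS

The regret guarantee for GP-SOPT.TT and GP-SOPT.TOPK follows from the norm assumption and the rule against repeated queries. The direct proof replaces the factor $k\alpha_T$ by $B$. It also covers vanilla GP-SOPT, for which the revised paper of Ma et al. gives no bound. Since it equally covers the strategy that picks the $T$ worst nodes, the guarantee cannot explain the observed advantage of Σ-optimality. The experimental findings themselves are unaffected.

UCB analysis remains useful for statements beyond this theorem. It handles repeated pulls, and it allows $1/\omega_0$ in the constant $c$ to be replaced by $\max_vC_0(v,v)$, which can be much smaller. Our argument gives neither extension. A natural next step is a bound that Σ-optimal exploration satisfies and exploration by marginal variance does not.

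## A Active Search Regret Bound

*Proof of Theorem 2.* Both $S_T^*$ and $S_T$ have $T$ elements. By (1) and Lemma 1,

$$R_T\le|\mathbf f^\top\mathbf 1_{S_T^*}|+|\mathbf f^\top\mathbf 1_{S_T}|\le B\sqrt{cT\gamma_T}.$$

This implies (5), because $k\alpha_T\ge B$.

By (2), $\omega_0\|\mathbf f\|_2^2\le B^2$. Therefore

$$R_T\le\|\mathbf f\|_2\,\|\mathbf 1_{S_T^*}-\mathbf 1_{S_T}\|_2\le B\sqrt{2T/\omega_0}.$$

This implies (6), because $k\ge1$ and $d_T^*\ge1$. □

*Remark.* Nothing is lost in the constant of (6). Ma et al. obtain their rate by replacing $\gamma_T$ with $2d_T^*\log(1+\sigma_n^{-2}T/\omega_0)$. Since $c\log(1+\sigma_n^{-2}T/\omega_0)\ge8/\omega_0$ and $\alpha_T^2\ge2B^2$, this replacement makes the right side of (5) at least $4B\sqrt{2T/\omega_0}$. That is four times the second bound in (4).

## B Necessity of the Corrections

This appendix is not used in the proof of Theorem 2.

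Take two isolated nodes, zero noise, $T=k=\sigma_n=1$ and $\delta=1/4$. Then $\gamma_1=\frac12\log(1+1/\omega_0)$. The first query is made before any reward is seen, so there is a node that is chosen with probability at least $1/2$ regardless of $\mathbf f$. Give that node reward $0$, and give the other reward $B/\sqrt{\omega_0}$. All the hypotheses of the printed theorem hold, and

$$\Pr\bigl(R_1=B/\sqrt{\omega_0}\bigr)\ge1/2>\delta.$$

**Corrections (a) and (b).** Let $\omega_0=1$, so that $c=c_1$, and let $B\to\infty$. The regret is $B$. If either exponent is left as printed, the claimed bound is $O(\sqrt B)$ and fails.

**Correction (c).** Let $B=1$ and $\omega_0\to\infty$. The regret is $\omega_0^{-1/2}$. Both $c_1$ and $\gamma_1$ are $O(1/\omega_0)$, while $\alpha_1$ stays bounded. With $c_1$ in place of $c$, the claimed bound is $O(1/\omega_0)$ and fails.

Since $d_1^*\le2$ here, the same example with $B=1$ shows that the constant in (6) must be at least of order $\omega_0^{-1/2}$.
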